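# Statistical Dimension of Dual-Smoothed Norms from One Explicit Descent Direction

Claude

*Autonomous unpublished manuscript*

## A Setting and scope

This section identifies the theorem to be proved and fixes notation. Bruer, Tropp, Cevher and Becker [1] study the regularizer
$$f_\mu(x):=N(x)+\tfrac{\mu}{2}\|x\|_2^2,\qquad \mu\ge 0,$$
where $N$ is the $\ell_1$ norm or the Schatten 1-norm. We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The *magnitudes* $\sigma_i(x)$ are the absolute entries of a vector or the singular values of a matrix. In both cases,
$$N(x)=\sum_i\sigma_i(x)\qquad\text{and}\qquad \langle u,x\rangle\le \sigma_{\max}(u)\,N(x).$$

The descent cone $\mathcal D(f;x)$ consists of the directions $w$ with $f(x+\varepsilon w)\le f(x)$ for some $\varepsilon>0$. The statistical dimension of a convex cone with closure $K$ is $\delta:=\mathbb E\|\Pi_Kg\|_2^2$, where $g$ is standard Gaussian and $\Pi_K$ is the Euclidean projection [2]. Because $\Pi_Kg$ is orthogonal to $g-\Pi_Kg$,
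$$\|\Pi_Kg\|_2^2=\|g\|_2^2-\operatorname{dist}^2(g,K)=\max_{w\in K}\big[\,2\langle g,w\rangle-\|w\|_2^2\,\big].\tag{1}$$

We take the main theorem of [1] to be the asymptotic formula for $\delta(\mathcal D(f_\mu;X))$ at low-rank matrices [1, Prop. B.7], together with its counterpart for sparse vectors [1, Prop. B.3]. Section B derives both from one short lemma. The only theorem it imports is the Marčenko–Pastur law, whose density appears in the formula itself. Section C is independent and proves the iteration bounds of [1], so that both sides of the time–data tradeoff are covered.

## B Statistical dimension calculations

This section proves a two-sided estimate by completing a square. Section B.1 applies it to vectors, and Section B.2 applies it to matrices.

The established route is longer. The argument in [1] combines the polarity bound of [2, 5], the sum rule for subdifferentials, Watson's subdifferential formula [6], and the Hoffman–Wielandt theorem. These yield an upper bound only, although [1, Prop. B.7] asserts a limit. A matching lower bound requires a separate error theorem, such as [2, Thm. 4.3] or [7, Prop. 1] for norms, or [8, Thm. 2] for more general functions. Those theorems use Gaussian variance or concentration inequalities to control a random optimal scaling of the subdifferential. Finally, a limit must be exchanged with an infimum.

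We use none of these steps. Instead, we soft-threshold $g$ at a fixed level and slide the result along one fixed direction until it reaches the boundary of the cone. The cost of the slide can be computed exactly.

**Lemma B.1** (Two-sided estimate). *Let $E_1\oplus E_2$ be an orthogonal sum of Euclidean spaces, where $E_2$ is a space of vectors or of matrices, and write $w=w_1+w_2$ accordingly. Let $v\in E_1$ be nonzero. Suppose that the convex function $f$ has the one-sided directional derivative*
$$f'(x;w)=\lambda(w):=\langle v,w\rangle+N(w_2)\quad\text{for all }w.$$
*For $\tau\ge0$, put*
$$S_j:=\sum_i(\sigma_i(g_2)-\tau)_+^j,\qquad J(\tau):=\dim E_1+\tau^2\|v\|_2^2+\mathbb E S_2 .$$
*Then*
$$0\le J(\tau)-\delta(\mathcal D(f;x))\le 1+\frac{\mathbb E\big(S_1-\tau\|v\|_2^2\big)^2}{\|v\|_2^2}.$$

*Proof.* By convexity, $\{\lambda<0\}\subseteq\mathcal D(f;x)\subseteq\{\lambda\le0\}$. Since $\lambda(w-\varepsilon v)=\lambda(w)-\varepsilon\|v\|_2^2$, the closure of the descent cone is $K=\{\lambda\le 0\}$.

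Define $h$ by setting $h_1:=g_1-\tau v$ and letting $h_2$ be $g_2$ with each magnitude $\sigma_i$ replaced by $(\sigma_i-\tau)_+$. The signs or singular vectors are unchanged. The magnitudes of $g_2-h_2$ are $\min(\sigma_i,\tau)$. Hence $\langle g_2-h_2,w_2\rangle\le\tau N(w_2)$, with equality at $w_2=h_2$. It follows that
$$\begin{aligned}2\langle g,w\rangle-\|w\|_2^2&=\|h\|_2^2-\|w-h\|_2^2+2\langle g-h,w\rangle\\&\le\|h\|_2^2-\|w-h\|_2^2+2\tau\lambda(w),\end{aligned}$$
with equality whenever $w_2=h_2$.

On $K$, the last line is at most $\|h\|_2^2$. On the other hand, the point
$$w:=h-\frac{\lambda(h)}{\|v\|_2^2}\,v$$
has $\lambda(w)=0$ and $w_2=h_2$, so it lies in $K$ and gives equality. By (1),
$$\|h\|_2^2-\frac{\lambda(h)^2}{\|v\|_2^2}\le\|\Pi_Kg\|_2^2\le\|h\|_2^2.\tag{2}$$

Now take expectations. We have $\mathbb E\|h\|_2^2=J(\tau)$ and $\lambda(h)=\langle v,g_1\rangle+(S_1-\tau\|v\|_2^2)$. The term $\langle v,g_1\rangle$ is centered, has variance $\|v\|_2^2$, and is independent of $S_1$. This gives the claim. □

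The upper bound in (2) is the duality argument of Stojnic [3], Oymak and Hassibi [4], and Chandrasekaran et al. [5], written in primal form. The orthogonality of $v$ and $E_2$ is the weak decomposability of Foygel and Mackey [7]. Below we choose a deterministic $\tau$ from a stationarity condition, an idea taken from Amelunxen et al. [2]. The contribution here is the explicit point $w$, which makes the same identity deliver the lower bound.

### B.1 Descent cones at sparse vectors

We begin with the vector case. The upper bound below is [1, Prop. B.3]. The lemma also shows that this bound is accurate to within an absolute constant.

**Proposition B.2** (Dual-smoothed $\ell_1$ norm). *Let $x\in\mathbb R^d$ have $s$ nonzero entries, and set*
$$\psi(x):=\inf_{\tau\ge0}\Big\{s(1+\tau^2)+2\mu f_\mu(x)\tau^2+(d-s)\sqrt{\tfrac2\pi}\int_\tau^\infty(u-\tau)^2e^{-u^2/2}\,du\Big\}.$$
*Then $\psi(x)-3\le\delta(\mathcal D(f_\mu;x))\le\psi(x)$.*

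*Proof.* If $s=0$, both $\delta$ and $\psi$ vanish. Otherwise, let $E_1$ be the vectors supported on the support of $x$. Differentiating coordinatewise shows that Lemma B.1 applies with $v=\operatorname{sign}(x)+\mu x$. Since $\|v\|_2^2=s+2\mu f_\mu(x)$, the expression in braces is $J(\tau)$. This proves the upper bound.

For the lower bound, let $\xi:=(|\gamma|-\tau)_+$ with $\gamma$ standard normal. By the intermediate value theorem, we may choose $\tau\ge 0$ so that
$$\tau\|v\|_2^2=(d-s)\,\mathbb E\xi=\mathbb ES_1.$$
If $s=d$, the error term in the lemma equals $1$. If $s<d$, then $\tau>0$, and integration by parts gives $\tau\,\mathbb E\xi^2\le\mathbb E[|\gamma|\xi^2]=2\,\mathbb E\xi$. Therefore
$$\operatorname{Var}S_1\le(d-s)\,\mathbb E\xi^2\le2\|v\|_2^2,$$
and $\delta\ge J(\tau)-3\ge\psi(x)-3$. □

For comparison, the error estimate of [2] for the unsmoothed norm is $2\sqrt{d/s}$, which is unbounded for very sparse vectors.

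### B.2 Descent cones at low-rank matrices

For matrices, the Marčenko–Pastur law takes over the role played by independent coordinates. We need only its classical form, for bounded test functions.

**Fact B.3** (Marčenko–Pastur law [9], [10, Ch. 3]). *Let $u_1,\dots,u_p$ be the singular values of a $p\times q$ matrix with independent $\mathrm{normal}(0,1/q)$ entries, where $p\le q$ tend to infinity and $p/q\to y\in(0,1]$. For every bounded continuous $F$,*
$$\frac1p\sum_{i=1}^pF(u_i)\to\int F(u)\,\varphi_y(u)\,du\quad\text{in probability}.$$
*Here $a_\pm:=1\pm\sqrt y$, and*
$$\varphi_y(u):=\frac{1}{\pi yu}\sqrt{(u^2-a_-^2)(a_+^2-u^2)}$$
*is a probability density on $[a_-,a_+]\subseteq[0,2]$ with second moment $1$.*

The printed statement of [1, Prop. B.7] contains two undefined symbols, $\beta$ and $\sigma$. Both are absent from the last display of its proof and from its corollaries. We prove the formula in that display.

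**Theorem B.4** (Dual-smoothed Schatten 1-norm). *Fix $\mu\ge0$. Take a sequence of rank-$r$ matrices $X\in\mathbb R^{d_1\times d_2}$, with $d_1\le d_2$ and $d_1\to\infty$, such that*
$$r/d_1\to\rho\in(0,1),\qquad d_1/d_2\to\nu\in(0,1],\qquad f_\mu(X)/d_1\to\alpha<\infty.$$
*Put $y:=\nu(1-\rho)/(1-\rho\nu)$. Then*
$$\frac{\delta(\mathcal D(f_\mu;X))}{d_1d_2}\to\inf_{t\ge0}\Psi(t),$$
*where*
$$\Psi(t):=\rho\nu+(1-\rho\nu)\Big[\rho(1+t^2)+2\mu\alpha t^2+(1-\rho)\int_{a_-}^{a_+}(u-t)_+^2\,\varphi_y(u)\,du\Big].$$

*Proof.* **The directional derivative.** By orthogonal invariance, we may take $X=\operatorname{diag}(\Sigma,0)$, where $\Sigma$ is an $r\times r$ positive diagonal matrix. Partition all matrices into the corresponding four blocks. We claim that, for fixed $W$ and $\varepsilon\downarrow0$,
$$N(X+\varepsilon W)=N(X)+\varepsilon\big(\operatorname{tr}W_{11}+N(W_{22})\big)+O(\varepsilon^2).\tag{3}$$
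This derivative is known [6], and it has a short direct proof.

For "$\ge$", take a thin singular value decomposition $W_{22}=PDQ^T$. Then pair $X+\varepsilon W$ with $\operatorname{diag}(I_r,PQ^T)$, which has operator norm one.

For "$\le$", let $B$ be the first $r$ columns of $X+\varepsilon W$, and let $C:=[\,I_r\;\;\varepsilon\Sigma^{-1}W_{12}\,]$. Then
$$X+\varepsilon W=BC+\varepsilon\operatorname{diag}(0,W_{22})+O(\varepsilon^2).$$
Column $i$ of $B$ has length $\Sigma_{ii}+\varepsilon (W_{11})_{ii}+O(\varepsilon^2)$, and row $i$ of $C$ has length $1+O(\varepsilon^2)$. Writing $BC$ as the sum of these $r$ column–row products and applying the triangle inequality proves (3).

Thus Lemma B.1 applies. The space $E_2$ is the lower right block, of size $p\times q$ with $p:=d_1-r$ and $q:=d_2-r$, and
$$v=\operatorname{diag}(I_r+\mu\Sigma,0),\qquad\|v\|_2^2=r+2\mu f_\mu(X).$$
Along the sequence,
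$$p/d_1\to1-\rho,\qquad q/d_2\to1-\rho\nu,\qquad p/q\to y,\qquad \|v\|_2^2/d_1\to c:=\rho+2\mu\alpha>0.$$

**The threshold.** Let $m_j(t):=\int(u-t)_+^j\varphi_y(u)\,du$. The convex function $\Psi$ has derivative $2(1-\rho\nu)[ct-(1-\rho)m_1(t)]$, which is negative at $0$ and positive at $2$. So $\Psi$ attains its infimum at a point $t\in(0,2)$ where
$$ct=(1-\rho)\,m_1(t).\tag{4}$$
Fix this $t$, and use $\tau=t\sqrt q$ in the lemma. With $u_i:=\sigma_i(g_2)/\sqrt q$, we have
$$S_j=p\,q^{j/2}M_j,\qquad M_j:=\frac1p\sum_{i=1}^p(u_i-t)_+^j.$$

**The limit.** If every $u_i$ is capped at $2$, Fact B.3 and bounded convergence give $M_j\to m_j(t)$ in $L^2$. Removing the cap changes $M_2$ by at most $R$ and $M_1$ by at most $\sqrt R$, where
$$R:=\frac1p\sum_i\big(u_i^2-\min(u_i,2)^2\big).$$
Since $\mathbb E\sum_iu_i^2=p$, Fact B.3 gives $\mathbb ER\to1-1=0$. Hence $\mathbb EM_2\to m_2(t)$, and $M_1\to m_1(t)$ in $L^2$.

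The main term in the lemma therefore satisfies
$$\frac{J(\tau)}{d_1d_2}=1-\frac{pq}{d_1d_2}+\frac q{d_2}\Big[\frac{\|v\|_2^2}{d_1}\,t^2+\frac p{d_1}\,\mathbb EM_2\Big]\to\Psi(t).$$
The error term, divided by $d_1d_2$, equals
$$\frac1{d_1d_2}+\frac q{d_2}\cdot\frac{d_1}{\|v\|_2^2}\cdot\mathbb E\Big(\frac p{d_1}M_1-\frac{\|v\|_2^2}{d_1}\,t\Big)^2,$$
and this tends to zero by (4). □

*Remark B.5* (Corollaries). The corollaries in [1] follow by substitution. For square matrices $y=1$, and the change of variables $u=2\cos\theta$ gives
$$m_2(t)=\frac1{12\pi}\Big[24(1+t^2)\cos^{-1}(t/2)-t(26+t^2)\sqrt{4-t^2}\Big],\qquad 0\le t\le2.$$
This yields [1, Cor. B.8]. Bounding $\|v\|_2^2$ by $s(1+\mu\|x\|_{\ell_\infty})^2$ or by $r(1+\mu\|X\|)^2$ yields [1, Cors. B.4 and B.9]. Taking $\mu=0$ recovers the unsmoothed formulas of [2].

## C Additional proofs

This section proves the iteration bounds [1, Props. C.1, C.3 and C.4] without quoting a convergence theorem. The ideas are known. The energy argument goes back to Nesterov [11], the rate at the extrapolated points to Kim and Fessler [12], and the passage from dual values to primal errors to Beck and Teboulle [13]. Convergence of the dual iterates is stated without proof in [1, Prop. C.1]. For that step we use the argument of Jang and Ryu [14].

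### C.1 Convergence of the iterates

Let $f_\mu$ be any closed, proper, $\mu$-strongly convex function, with $\mu>0$. Suppose that $x^\natural$ minimizes $f_\mu$ subject to $Ax=b$, where $A\ne0$. Define
$$L(x,z):=f_\mu(x)+\langle z,b-Ax\rangle,\qquad x_z:=\arg\min_xL(x,z),$$
along with the residual $e_z:=b-Ax_z$ and the gap $\Delta(z):=f_\mu(x^\natural)-L(x_z,z)$. As in [1], we work under strong duality: there is a dual optimal point $z^\star$ with $\Delta(z^\star)=0$. This is automatic when $f_\mu$ is finite [15, Thm. 28.2].

Put $\eta:=\mu/\|A\|^2$ and $t_{-1}:=0$, and let $t_k$ be the positive root of $t_k^2-t_k=t_{k-1}^2$. Then $t_0=1$ and $t_k\ge(k+2)/2$. The Auslender–Teboulle method [16] starts from $z_0=\bar z_0=0$ and iterates
$$y_k=(1-t_k^{-1})z_k+t_k^{-1}\bar z_k,\qquad\bar z_{k+1}=\bar z_k+\eta t_ke_{y_k},\qquad z_{k+1}=(1-t_k^{-1})z_k+t_k^{-1}\bar z_{k+1}.$$
The primal iterate $x_k$ may be read as either $x_{y_k}$ or $x_{z_k}$.

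**Proposition C.1** (Primal and dual convergence). *The sequence $z_k$ converges to a dual optimal point. For every dual optimal $z^\star$ and every $k\ge1$,*
$$\|x^\natural-x_k\|_2\le\frac{2\|A\|\,\|z^\star\|_2}{\mu(k+1)}.$$

*Proof.* Strong convexity gives $L(x,z)\ge L(x_z,z)+\frac\mu2\|x-x_z\|_2^2$. At $x=x^\natural$, this reads
$$\tfrac\mu2\|x^\natural-x_z\|_2^2\le\Delta(z).\tag{5}$$
In particular, $x_{z^\star}=x^\natural$ and $e_{z^\star}=0$. Next take $x=x_y$ and use $\mu\|x_y-x_z\|_2^2\ge\eta\|e_y-e_z\|_2^2$. Expanding the square and dropping the term in $\|e_z\|_2^2$ gives
$$\Delta(y)\le\Delta(z)+\langle z+\eta e_z-y,\,e_y\rangle-\tfrac\eta2\|e_y\|_2^2.\tag{6}$$

The iteration satisfies $z_{k+1}=y_k+\eta e_{y_k}$, so (6) shows that $\Delta(z_{k+1})\le\Delta(y_k)$. Now put $y=y_k$ in (6). Add the case $z=z^\star$ with weight $t_k$ to the case $z=y_{k-1}$ with weight $t_{k-1}^2$, omitting the latter when $k=0$. The result is
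$$\begin{aligned}t_k^2\Delta(y_k)-t_{k-1}^2\Delta(y_{k-1})&\le t_k\langle z^\star-\bar z_k,e_{y_k}\rangle-\tfrac\eta2t_k^2\|e_{y_k}\|_2^2\\&=\tfrac1{2\eta}\big(\|\bar z_k-z^\star\|_2^2-\|\bar z_{k+1}-z^\star\|_2^2\big).\end{aligned}$$
Thus the energy $t_k^2\Delta(y_k)+\|\bar z_{k+1}-z^\star\|_2^2/(2\eta)$ is nonincreasing and at most $\|z^\star\|_2^2/(2\eta)$. Together with (5), this proves the error bound.

The iteration also gives $t_k^2z_{k+1}=\sum_{j=0}^kt_j\bar z_{j+1}$, where the weights sum to $t_k^2\to\infty$. The energy bounds the $\bar z_j$, so their averages $z_k$ are bounded. Every cluster point of $z_k$ is optimal, because $\Delta$ is continuous and $\Delta(z_k)\to0$.

Let $z'$ and $z''$ be two cluster points. Their energies converge, and subtracting them shows that $\langle\bar z_k,z'-z''\rangle$ converges. So do the averages $\langle z_k,z'-z''\rangle$. Hence $\langle z',z'-z''\rangle=\langle z'',z'-z''\rangle$, which forces $z'=z''$. □

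### C.2 Error bounds for sparse and low-rank recovery

We return to $f_\mu=N+\frac\mu2\|\cdot\|_2^2$ and treat both models together. Let $n=d$ for vectors and $n=d_1$ for matrices. Let $\kappa(A)$ be the ratio of the largest to the smallest nonzero singular value of $A$.

**Proposition C.2** (Error bound for both models). *Suppose that the minimizer $x^\natural$ has $\rho n$ nonzero magnitudes. For any $\mu>0$ and $k\ge1$,*
$$\|x^\natural-x_k\|_2\le\frac{2\sqrt n\,\kappa(A)\big[\rho\,(1+\mu\sigma_{\max}(x^\natural))^2+1-\rho\big]^{1/2}}{\mu(k+1)}.$$

*Proof.* Projecting $z^\star$ onto the range of $A$ leaves $L(\cdot,z^\star)$ unchanged. We may therefore assume that $\|A\|\,\|z^\star\|_2\le\kappa(A)\|A^Tz^\star\|_2$.

Put $u:=A^Tz^\star-\mu x^\natural$. Since $x^\natural$ minimizes $L(\cdot,z^\star)$, differentiation and the triangle inequality give $\langle u,w\rangle\le N'(x^\natural;w)\le N(w)$ for every $w$. Hence $\sigma_{\max}(u)\le1$, and
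$$\|A^Tz^\star\|_2^2=\|u+\mu x^\natural\|_2^2\le n+2\mu N(x^\natural)+\mu^2\|x^\natural\|_2^2=\sum_{i=1}^n\big(1+\mu\sigma_i(x^\natural)\big)^2.$$
Bound each nonzero magnitude by $\sigma_{\max}(x^\natural)$ and apply Proposition C.1. □

Taking $\mu$ to be the maximal smoothing parameter $\mu(m)$ gives [1, Props. C.3 and C.4].
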